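# When does thresholding correlations make the classical test of independence conservative?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $p$ Gaussian variables that are grouped by thresholding their sample correlations, after which the same $n$ observations are used to test whether a group is independent of the rest. Saha, Witten and Bien observed that the classical likelihood ratio test is conservative in this setting, and proposed a selective correction. We ask how large the effect of selection is. When $n/p$ is bounded below by a constant greater than one, we show that the effect vanishes simultaneously for all selected null groups such that the group or its complement has $o(p/(\log p\,\log\log p)^2)$ variables. This holds for every covariance matrix and every threshold. The rate is sharp: it is attained by the giant component under the global null, for which we derive the limiting distribution of the classical p-value. Our main tool is an anti-concentration inequality for polytopes that remains informative when their probability is exponentially small.

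## 1 Introduction

A growing literature studies tests of hypotheses that were suggested by the data (see, e.g., Fithian et al., 2014; Lee et al., 2016; and the review of Neufeld et al., 2026). In this article, the hypothesis comes from thresholding a sample correlation matrix and taking a connected component of the resulting graph. Saha et al. (2022) studied the problem of testing whether such a component is independent of the other variables. They argued, and showed by simulation, that the classical likelihood ratio test (LRT) is conservative, and they constructed a selective p-value that corrects it.

We ask when this correction is needed. One might expect it to matter more as $p$ grows, since a group of size $r$ is chosen among $\binom pr$ candidates and its selection can be an exponentially rare event. We show instead that the uncorrected test is asymptotically exact for all groups whose size, or whose complement's size, is of smaller order than
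$$
r_*=\frac{p}{(\log p\,\log\log p)^2}.
$$
No assumption is made on the covariance matrix or the threshold, and $r_*$ cannot be replaced by anything of larger order. Beyond $r_*$, we show that the test remains asymptotically valid for sizes $o(n)$, although its type I error can fall to zero.

Several lines of work are related. De Chaisemartin and D'Haultfœuille (2024) use the Gaussian correlation inequality to show that passing a pre-test cannot make asymptotically Gaussian inference liberal. Their result concerns the sign of the selection effect in fixed dimension. Zhao et al. (2021) justify naive inference after the lasso by showing that the selected set is deterministic with high probability, which is not the case here. High-dimensional normal limits for tests of a pre-specified group are given by Jiang and Yang (2013) and Bodnar et al. (2019). Li and Xue (2015) and Feng et al. (2022) prove asymptotic independence of sum-type and maximum-type statistics, but such results do not permit conditioning on events of vanishing probability.

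The same obstacle arises with the anti-concentration inequality of Nazarov (2003) and its descendants (Chernozhukov et al., 2017; De et al., 2023; Vijaykumar, 2026). These bound the mass near the boundary of a polytope in absolute terms. For a polytope of probability $e^{-L}$, conditioning therefore costs a factor $e^L$. We prove an inequality in which the factor is $1+L$.

Section 2 sets up the problem, and Section 3 states the statistical results. Section 4 presents the geometric estimates behind them, and Section 5 discusses their limitations. Proofs are in the Supplementary Materials.

## 2 Problem definition

### 2.1 The classical test and the selection procedure

We observe $n$ independent draws from $N_p(0,\Sigma)$, with $\Sigma$ positive definite. Throughout, we assume that
$$
n\ge(1+\kappa)p\qquad\text{for a fixed }\kappa>0,
$$
and that $p$ is sufficiently large in terms of $\kappa$. Constants denoted by $C$, or implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\Phi$ for the standard normal distribution function.

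Let $S$ and $R$ be the sample covariance and correlation matrices of the centered data. For a non-random threshold $c\in(0,1]$, join variables $i\ne j$ if $|R_{ij}|>c$, and put $t=c\sqrt n$. A nonempty proper subset $\mathcal R$ of $\{1,\dots,p\}$ is *selected* if it is a connected component of this graph. It is *null* if $\Sigma_{\mathcal R,\mathcal R^c}=0$.

Given $\mathcal R$, let
$$
r=r(\mathcal R)=\min\{\operatorname{card}(\mathcal R),\operatorname{card}(\mathcal R^c)\},\qquad q=p-r,\qquad d=rq .
$$
Index the smaller of $\mathcal R,\mathcal R^c$ by $1$ and the larger by $2$, and define
$$
Z=S_{11}^{-1/2}S_{12}S_{22}^{-1/2}\in\mathbb R^{r\times q},\qquad V=-\log\det(I-ZZ^\top).
$$
The classical p-value $p_{\mathrm{LRT}}$ is the upper tail probability of $V$ under the null, computed as though $\mathcal R$ were pre-specified.

### 2.2 How should the effect of selection be measured?

We start from a standard property of the Wishart distribution.

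**Proposition 1.** *If $\mathcal R$ is null, then $Z$ is independent of $\mathcal S=(S_{11},S_{22})$. Its law $\mu$ has density proportional to $e^{-sV}$ on $\{\|Z\|<1\}$, where $s=(n-p-2)/2$. The set $\mathcal R$ is selected if and only if it induces a connected subgraph, which is an event determined by $\mathcal S$, and $Z$ belongs to*
$$
K=\{Z:|u_i^\top Zv_j|\le c\text{ for all }i\le r,\ j\le q\}.
$$
*Here $u_i$ and $v_j$ are the columns of $S_{11}^{1/2}$ and $S_{22}^{1/2}$, scaled to unit length.*

Given $\mathcal S$ and the selection of $\mathcal R$, the law of $Z$ is thus $\nu=\mu(\,\cdot\mid K)$. We measure the rarity of selection by $L=L_{\mathcal R}=-\log\mu(K)$.

**Definition 1 (Calibration error).** Let $H_{\mathcal R}(\alpha)=\nu(p_{\mathrm{LRT}}\le\alpha)$. The calibration error and the excess size of the classical test are
$$
\delta_{\mathcal R}=\sup_{0\le\alpha\le1}|H_{\mathcal R}(\alpha)-\alpha|,\qquad \delta^+_{\mathcal R}=\sup_{0\le\alpha\le1}\{H_{\mathcal R}(\alpha)-\alpha\}.
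$$

By the probability integral transform, $H_{\mathcal R}(p_{\mathrm{LRT}})$ is an exact selective p-value. It differs from $p_{\mathrm{LRT}}$ by at most $\delta_{\mathcal R}$. Moreover, once $\mathcal R$ is selected, the whole graph is a function of $\mathcal S$. Hence these quantities also apply when an analyst inspects the graph to decide which component to test.

## 3 Calibration of the classical test after selection

### 3.1 A bound for a single group

**Theorem 1.** *For every $\Sigma$, every $c$, and every null set $\mathcal R$,*
$$
\delta_{\mathcal R}\lesssim\Big(1+\frac{\sqrt{\log p}}{t}\Big)\frac{(1+L)\log p}{\sqrt{rp}}+\sqrt{\frac{1+L}{p}} .
$$
*With $L$ replaced by $-\log\mathbb P(\mathcal R\text{ is selected})$, the same bound holds for*
$$
\sup_\alpha\big|\mathbb P(p_{\mathrm{LRT}}\le\alpha\mid\mathcal R\text{ is selected})-\alpha\big|.
$$

The proof is in Section S5. For thresholds $c\gtrsim\sqrt{\log(p)/n}$, selection is therefore asymptotically harmless whenever its probability is $\exp\{-o(\sqrt{rp}/\log p)\}$.

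### 3.2 All selected groups at once

The next theorem removes the conditions on $L$ and $c$. A maximum over the empty set is taken to be zero.

**Theorem 2.** *Let $p\to\infty$, with $\Sigma$, $c$ and $n\ge(1+\kappa)p$ depending arbitrarily on $p$. For a non-random sequence $r_p$, let $\mathcal N_p$ be the collection of selected null sets with $r(\mathcal R)\le r_p$.*

*(i) If $r_p=o(r_*)$, then $\max_{\mathcal R\in\mathcal N_p}\delta_{\mathcal R}\to0$ in probability.*

*(ii) If $r_p=o(n)$, then $\max_{\mathcal R\in\mathcal N_p}\delta^+_{\mathcal R}\to0$ in probability.*

We prove this in Section S6. When $p=o(n)$, part (ii) covers groups of every size.

### 3.3 The giant component under the global null

We now show that $r_*$ is the correct boundary. Let $\Sigma=I$, and let $a=p\,\mathbb P(|R_{12}|>c)$, which is essentially the mean degree of the graph.

**Theorem 3.** *Suppose that $a\to\infty$ and $a=o(\log p)$. With probability tending to one, the graph has a component $\hat{\mathcal R}$ whose complement has $(1+o(1))pe^{-a}$ variables. Suppose further that*
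$$
\Delta_p:=\sqrt{2(1-p/n)}\;a\,e^{-a/2}\log p\longrightarrow\Delta\in[0,\infty].
$$
*Then the classical p-value for $\hat{\mathcal R}$ satisfies*
$$
\mathbb P(p_{\mathrm{LRT}}\le\alpha)\longrightarrow\Phi\big(\Phi^{-1}(\alpha)-\Delta\big),\qquad 0<\alpha<1 .
$$

The proof is in Section S7. If $c$ is chosen so that $pe^{-a}=\theta r_*$ for a fixed $\theta>0$, then
$$
\Delta_p\sim\sqrt{8\theta(1-p/n)},
$$
which is bounded away from zero. On the other hand, $\delta_{\hat{\mathcal R}}\to0$ in probability would force the rejection probability to tend to $\alpha$. Consequently, **the conclusion of Theorem 2(i) holds for all sequences $(\Sigma,c)$ if and only if $r_p=o(r_*)$.** When $\Delta=\infty$, the classical p-value tends to one in probability.

### 3.4 Comparison with the selective p-value of Saha et al.

Write $Z=A\operatorname{diag}(\lambda)\Gamma^\top$ for the compact singular value decomposition. Let $\lambda'$ be an independent draw from the null law of $\lambda$, and put $Z'=A\operatorname{diag}(\lambda')\Gamma^\top$. By Theorem 1 and Proposition 2 of Saha et al. (2022), their p-value is
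$$
p_{\mathrm{sel}}=\mathbb P_{\lambda'}\{V(Z')\ge V(Z)\mid Z'\in K\}.
$$
It conditions on more than $H_{\mathcal R}(p_{\mathrm{LRT}})$ does. For small groups, it too agrees with the classical p-value.

**Proposition 2.** *For every null set $\mathcal R$,*
$$
\mathbb E_\nu|p_{\mathrm{sel}}-p_{\mathrm{LRT}}|\lesssim\frac{(r+L+\log p)^2\log p}{t\sqrt p}+\frac1p .
$$

The proof is in Section S8. With probability tending to one, all selected null sets have $L\lesssim r\log p$, by (S6) below. The bound then vanishes for $t\ge1$ and $r\le p^{1/4}/\log^2p$.

## 4 Geometry of the conditioning set

### 4.1 Shrinking a polytope

**Theorem 4.** *Let $\gamma$ be a probability measure on a Euclidean space with density proportional to $e^{-U}$. Suppose that $U$ is even, and that $U-|x|^2/(2\beta)$ and $\beta|x|^2/2-U$ are convex for some $\beta\ge1$. For arbitrary vectors $\theta_1,\dots,\theta_N$, let $K=\{x:\max_i|\langle\theta_i,x\rangle|\le1\}$. Then*
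$$
\gamma\big((1-\varepsilon)K\big)\ge\tfrac12\gamma(K)^3,\qquad\text{where }\ \varepsilon=\frac1{100\beta^2\log(4N)} .
$$

The proof is in Section S2. By log-concavity, the theorem gives
$$
\frac{d}{d\lambda}\gamma(\lambda K)\Big|_{\lambda=1}\le100\beta^2\,\gamma(K)\log\Big(\frac2{\gamma(K)^2}\Big)\log(4N).
$$
For Gaussian $\gamma$, the left side is the total convex influence of De et al. (2021). De et al. (2023, Proposition 69) bound it by $7\log(2N)$. Our bound has the additional factor $\gamma(K)\log(2/\gamma(K)^2)$. It is attained up to a constant by $N$-dimensional cubes with $1\le-\log\gamma(K)\le\sqrt N$.

We now return to the set $K$ of Proposition 1. Let $\sigma$ be surface measure on $\partial K$, weighted by the density of $\nu$. In the next two propositions, $C_0$ is a sufficiently large constant depending on $\kappa$.

**Proposition 3.** *If $L\le n/C_0$ and $0\le\varepsilon\le1/(C_0\log p)$, then*
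$$
1-\nu\big((1-\varepsilon)K\big)\lesssim\varepsilon(1+L)\log p,\qquad c\,\sigma(\partial K)\lesssim(1+L)\log p .
$$

### 4.2 The selection effect as a boundary integral

We standardize the test statistic by setting
$$
W=\frac{n(V-\mathbb E_\mu V)}{b},\qquad b^2=\sum_{i=1}^r\frac{2n^2q}{(n-i)(n-i-q)}\asymp d,
$$
and we define two error terms,
$$
\eta=\sqrt{\frac{r+L+\log p}{n}+\frac1p},\qquad \mathcal E=\sqrt{\frac{1+L}{d}}\Big(1+\frac pn\sqrt{r+L}\Big)+\frac{1}{tp^{7}} .
$$

**Proposition 4.** *If $L\le n/C_0$, then for every $1$-Lipschitz function $\varphi:\mathbb R\to[0,1]$,*
$$
\mathbb E_\nu[\varphi'(W)-W\varphi(W)]=\Big\{1+O\Big(\frac{\eta\sqrt{\log p}}t\Big)\Big\}\frac cb\int_{\partial K}\varphi(W)\,d\sigma+O(\mathcal E).
$$

These propositions are proved in Sections S3 and S4. The left side above vanishes for a standard normal variable (Stein, 1972). Selection adds a boundary term, whose sign gives validity and whose size is controlled by Proposition 3.

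## 5 Discussion

Our results do not suggest abandoning the selective correction at moderate dimensions. Even for an isolated variable, the bound obtained in the proof of Theorem 2 decays only as $\log^2(p)/\sqrt p$ at the usual thresholds. Also, $r_*$ is about $2$ when $p=100$, and about $24$ when $p=10^4$. Thus there is no conflict with the conservativeness that Saha et al. (2022) found at $p=100$.

Several questions remain. We have not proved that the classical test is conservative in every finite sample; for $r=1$, this follows from Proposition 4 of Saha et al. (2022). We have not established asymptotic validity in general when $r$ is proportional to $n$, nor treated the case $p/n\to1$. We also do not know whether the agreement in Proposition 2 extends up to $r_*$.

# Supplementary Materials

## S1 Preliminaries

### S1.1 Proof of Proposition 1

The density of $S$ is proportional to $(\det S)^s\exp\{-n\operatorname{tr}(\Sigma^{-1}S)/2\}$, and $\det S=\det S_{11}\det S_{22}\,e^{-V}$. Under the null, the trace depends only on $\mathcal S$. So does the Jacobian of $S_{12}\mapsto Z$, and hence the density factors. The cross-correlations equal $u_i^\top Zv_j$, which gives the description of the selection event. ∎

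### S1.2 Log-concave measures

Suppose that a probability measure $\gamma$ has density $e^{-U}$ on a convex set, with $U-|x|^2/(2\beta)$ convex. We use the following facts (Bobkov and Ledoux, 2000; Ledoux, 2001; Prékopa, 1973).

- **(F1)** Every $1$-Lipschitz $f$ satisfies $\mathbb E_\gamma e^{\lambda(f-\mathbb E_\gamma f)}\le e^{\beta\lambda^2/2}$ for all $\lambda$. Every Lipschitz $f$ satisfies $\operatorname{Var}_\gamma f\le\beta\,\mathbb E_\gamma|\nabla f|^2$.
- **(F2)** For any event $B$ of positive measure, there is a coupling of $X\sim\gamma$ and $X'\sim\gamma(\cdot\mid B)$ with $\mathbb E|X-X'|^2\le-2\beta\log\gamma(B)$.
- **(F3)** For convex $B$, the function $\lambda\mapsto\log\gamma(\lambda B)$ is concave on $(0,\infty)$.

Let $Z^\sharp=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ and $\psi(x)=-\log(1-x^2)$, so that $V=\frac12\operatorname{tr}\psi(Z^\sharp)$. The trace of a convex function of a symmetric matrix is convex, and $\psi''\ge2$. Hence $V-|Z|^2$ is convex, and (F1)–(F3) apply to both $\mu$ and $\nu$ with $\beta=1/(2s)\asymp1/n$. Both measures are symmetric about zero. Applying (F1) to the functions $u^\top Zv$, with $u,v$ in $1/4$-nets of the unit spheres, gives
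$$
\nu\big(\|Z\|>C\sqrt{x/n}\big)\le e^{-x},\qquad x\ge p. \tag{S1}
$$
Statements about $\nu$ include $\mu$ as the case $c=1$, in which $L=0$ and $\sigma=0$.

**Lemma 1.** *There is a constant $\rho_0<1$ with $\mu(\|Z\|>\rho_0)\lesssim e^{-n/C}$. Let $\rho=\min\{\rho_0,C\sqrt{p/n}\}$ and $G=\{\|Z\|\le\rho\}$. If $L\le n/C_0$, then $\nu(G^c)\lesssim e^{-p/C}$. Furthermore, $\mathbb E_\nu(nV)^2\lesssim d^2$.*

*Proof.* Under $\mu$, the variable $\|Z\|^2/(1-\|Z\|^2)$ is distributed as the largest eigenvalue of $W_1W_2^{-1}$. Here $W_1,W_2$ are independent standard $r\times r$ Wishart matrices with $q$ and $n-1-q$ degrees of freedom (Saha et al., 2022, Proposition 1).

For $m\ge r$, the singular values of a standard Gaussian $r\times m$ matrix lie within $\sqrt r+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Since $\sqrt{n-1-q}-\sqrt r\ge(n-1-p)/(2\sqrt n)\gtrsim\sqrt n$, the first claim follows. The second follows from $\nu\le e^L\mu$ and (S1).

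Finally, $V(Z/2)\le V(Z)/2$ and $K/2\subset K$. A change of variables gives $\mathbb E_\nu e^{sV/2}\le2^d$, which implies the last claim. ∎

We write $B_x=\{\|Z\|\le x\}$ and $\rho_1=(1+\rho_0)/2$.

Every facet of $K$ lies in a hyperplane at distance $c$ from zero. Thus the parametrization $(\lambda,Z)\mapsto\lambda Z$ of $K$ by $[0,1]\times\partial K$ has Jacobian $c\lambda^{d-1}$. It follows that $c\,\sigma(\partial K)$ is the left derivative of $\nu(\lambda K)$ at $\lambda=1$. Since the density of $\nu$ decreases along rays, we also have, for $g\ge0$,
$$
c\,\sigma(\partial K)\le d,\qquad c\int_{\partial K}\inf_{1-1/d\le\lambda\le1}g(\lambda Z)\,d\sigma\le2d\,\mathbb E_\nu g. \tag{S2}
$$

## S2 Proof of Theorem 4

As in Nazarov's argument, we partition space according to the nearest face of a polytope. We then rescale in the directions normal to that face, using faces of every dimension. In this section, $\mathbb E$ denotes expectation under $\gamma(\cdot\mid K)$, and $L=-\log\gamma(K)$.

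Let $\Pi$ be the Euclidean projection onto $(1-2\varepsilon)K$, and let $h(x)=x-\Pi x$. Up to a null set, space is a finite disjoint union of open regions. Each is the sum of the relative interior of a face of $(1-2\varepsilon)K$ and the relative interior of its normal cone. We count the polytope itself as a face.

On the region containing $x$, the derivative of $h$ is the orthogonal projection $P_x$ onto the span of the normal cone, and $h(x)=P_xh(x)$. Let $k(x)$ be the rank of $P_x$. Its range is spanned by $k(x)$ of the vectors $\theta_i$, so at most $N^k$ projections of rank $k$ occur.

For $\lambda>0$, the map $T_\lambda x=\Pi x+\lambda h(x)$ is a bijection of each region, with Jacobian $\lambda^{k(x)}$. A change of variables and Jensen's inequality give
$$
\log\gamma(T_\lambda K)\ge-L+(\mathbb Ek)\log\lambda-\mathbb E[U(T_\lambda x)-U(x)]. \tag{S3}
$$

We now bound the last term. For $x\in K$, the defining inequality of the projection gives $\langle h,(1-2\varepsilon)x-\Pi x\rangle\le0$. Thus $|h|^2\le2\varepsilon\langle h,P_xx\rangle$, and so
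$$
|h(x)|\le2\varepsilon|P_xx| .
$$

Let $g(x)$ be either $x$ or $\nabla U(x)/\beta$. Both maps are odd and $1$-Lipschitz, so (F1) gives $\mathbb Ee^{\langle y,g\rangle}\le e^{\beta|y|^2/2}$ for all $y$. For a fixed projection $P$ of rank $k$, averaging over $y\sim N(0,P/(2\beta))$ yields $\mathbb E\exp\{|Pg|^2/(4\beta)\}\le2^{k/2}$. Summing over the possible projections, we obtain
$$
\mathbb E\exp\Big\{\frac{|P_xg(x)|^2}{4\beta}-k(x)\log(4N)\Big\}\le\sum_{k\ge0}N^k2^{k/2}(4N)^{-k}\le2 .
$$
By Jensen's inequality, $\mathbb E|P_xg(x)|^2\le4\beta(1+\mathbb Ek)\log(4N)$. For $\lambda\in\{1/2,2\}$, the Cauchy–Schwarz inequality now gives
$$
\begin{aligned}
\mathbb E[U(T_\lambda x)-U(x)]&\le\mathbb E\big[|P_x\nabla U|\,|h|+\beta|h|^2\big]\\
&\le16\beta^2\varepsilon(1+\mathbb Ek)\log(4N)\le\frac{\log2}4(1+\mathbb Ek).
\end{aligned}
$$

Take $\lambda=2$ in (S3). The left side is at most zero, so $(\mathbb Ek)\log2\le(4L+\log2)/3$. Next take $\lambda=1/2$. Since $T_{1/2}K\subset(1-\varepsilon)K$, we conclude that
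$$
\log\gamma((1-\varepsilon)K)\ge-L-\tfrac54(\mathbb Ek)\log2-\tfrac14\log2\ge-\tfrac83L-\tfrac23\log2 .
$$
This implies the theorem. ∎

## S3 Proof of Proposition 3

The Hessian of $V$ is unbounded, so we first modify $\mu$. Let $\tilde\psi$ be the even $C^2$ function that equals $\psi$ on $[-\rho_1,\rho_1]$ and has constant second derivative outside this interval. Let $\tilde\mu$ have density proportional to $\exp\{-\frac s2\operatorname{tr}\tilde\psi(Z^\sharp)\}$. Since $2\le\tilde\psi''\le C$, the law of $\sqrt nZ$ under $\tilde\mu$ satisfies the hypotheses of Theorem 4 with $\beta\le C$.

The measures $\mu$ and $\tilde\mu$ agree when conditioned on $B_{\rho_1}$. By Lemma 1, the concave function $x\mapsto\log\tilde\mu(B_x)$ therefore increases by $O(e^{-n/C})$ between $\rho_0$ and $\rho_1$. By concavity, the same holds between $\rho_1$ and any larger constant $C'$. The argument for (S1) gives $\tilde\mu(B_{C'}^c)\le e^{-n}$ for a suitable $C'$. Hence both measures put mass $O(e^{-n/C})$ outside $B_{\rho_1}$, and their total variation distance is $O(e^{-n/C})$.

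Apply Theorem 4 to $\tilde\mu$, with $N=d\le p^2$. If $C_0$ is large and $L\le n/C_0$, the total variation error is negligible relative to $e^{-3L}$. Thus $\mu((1-\varepsilon_0)K)\ge\mu(K)^3/4$ for $\varepsilon_0=1/(C_0\log p)$. By (F3),
$$
-\log\nu((1-\varepsilon)K)\le\frac{\varepsilon}{\varepsilon_0}(2L+\log4),\qquad0\le\varepsilon\le\varepsilon_0 .
$$
This gives the first claim. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives the second. ∎

## S4 Proof of Proposition 4

### S4.1 An integration by parts

We use the classical factorization of Wilks' statistic. Write $I-ZZ^\top=QQ^\top$, where $Q$ is lower triangular with positive diagonal. Put $x_i=1-Q_{ii}^2$, so that $V=-\sum_i\log(1-x_i)$. Define the vector fields
$$
F_i(Z)=Q_{ii}\,Qe_ie_i^\top Z,\qquad i=1,\dots,r.
$$
Since $\nabla V=2(QQ^\top)^{-1}Z$, we have
$$
\langle\nabla V,F_i\rangle=2Q_{ii}\,e_i^\top\{(QQ^\top)^{-1}-I\}Qe_i=2x_i .
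$$

Let $z_j^\top$ be the rows of $Z$, and let $\Omega_i=(I-\sum_{l<i}z_lz_l^\top)^{-1}$. By the Schur complement formula, $x_i=z_i^\top\Omega_iz_i$. Likewise, row $j$ of $F_i$ is zero for $j<i$, and is $(\mathbb 1\{i=j\}-z_j^\top\Omega_iz_i)z_i^\top$ for $j\ge i$. Therefore
$$
\operatorname{div}F_i=q(1-x_i)-2x_i-(r-i)x_i,\qquad \operatorname{div}(F_ie^{-sV})=\{q-(n-i)x_i\}e^{-sV}.
$$
The fields are bounded, and $e^{-sV}$ vanishes on $\{\|Z\|=1\}$, so that set contributes no boundary term. In particular, $\mathbb E_\mu x_i=m_i:=q/(n-i)\le p/n$.

Let $w_i=n/(n-i-q)\asymp1$, and define
$$
F=\sum_iw_iF_i=MZ,\qquad M=Q\operatorname{diag}(w_iQ_{ii}),
$$
$$
T=n\sum_i\frac{x_i-m_i}{1-m_i},\qquad\tau=\frac{2n}{b^2}\sum_iw_ix_i .
$$
Then $\mathbb E_\mu T=0$ and $\mathbb E_\mu\tau=1$. With $\vec n$ denoting the outer unit normal of $K$, the divergence theorem gives
$$
\mathbb E_\nu\Big[\tau\varphi'(W)-\frac Tb\varphi(W)\Big]=\frac1b\int_{\partial K}\varphi(W)\langle F,\vec n\rangle\,d\sigma. \tag{S4}
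$$
It remains to replace $\tau$ by $1$, $T/b$ by $W$, and $\langle F,\vec n\rangle$ by $c$.

We first record some Lipschitz bounds. With $Y=QQ^\top$, we have $dQ=Q\operatorname{low}(Q^{-1}\,dY\,Q^{-\top})$, where $\operatorname{low}$ keeps the lower triangle and halves the diagonal. Hence $|dQ|\lesssim\|Z\|\,|dZ|$ on $B_{\rho_1}$. It follows that $x=(x_i)$ and $M$ are $C\rho$-Lipschitz on $G$. Also, $\|M\|\lesssim1$ everywhere, and $F$ is $C$-Lipschitz on $B_{\rho_1}$.

Let $\bar x$ and $\bar M$ be the compositions of $x$ and $M$ with the Euclidean projection onto $G$. They are globally $C\rho$-Lipschitz.

### S4.2 The interior terms

**Lemma 2.** $\ \mathbb E_\nu|\tau-1|+\mathbb E_\nu|W-T/b|\lesssim\mathcal E$.

*Proof.* Replacing $x$ by $\bar x$ changes each of $nx_i$, $nV$, $T$ and $b^2\tau$ by at most $C(nV+d)\mathbb 1_{G^c}$. By Lemma 1, this has expectation $O(e^{-p/C})$ under both $\mu$ and $\nu$. We may therefore make the replacement.

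Let $y=n(\bar x-m)/\sqrt p$, which is a $C\sqrt n$-Lipschitz function of $Z$. Under $\mu$, its mean is $O(e^{-p/C})$. By (F1), its covariance matrix is at most $CI$, and so $\mathbb E_\mu|y|^2\lesssim r$. By (F2), we can couple $y$ under $\mu$ with its counterpart $y'$ under $\nu$ so that $\mathbb E|y-y'|^2\lesssim L$.

Now $\tau-1$ is a linear function of $y$ with norm $O(d^{-1/2})$. Hence $\mathbb E_\nu|\tau-1|\lesssim\sqrt{(1+L)/d}$.

Next, write $nV-T=\Psi(y)$. Then
$$
|\partial_i\Psi|=\sqrt p\,\Big|\frac1{1-\bar x_i}-\frac1{1-m_i}\Big|\lesssim\frac pn|y_i| .
$$
The variance bound in (F1) gives $\operatorname{Var}_\mu\Psi\lesssim(p/n)^2r$. The coupling gives
$$
\mathbb E|\Psi(y)-\Psi(y')|\lesssim\frac pn\,\mathbb E\big[|y-y'|(|y|+|y'|)\big]\lesssim\frac pn\sqrt{L(r+L)} .
$$
Up to the replacement error, $bW-T=\Psi-\mathbb E_\mu\Psi$. The lemma follows. ∎

### S4.3 The boundary term

**Lemma 3.** *For a suitable constant $C$,*
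$$
\int_{\partial K}\Big(|\langle F,\vec n\rangle-c|-C\eta\sqrt{\log(p)/n}\Big)_+d\sigma\lesssim\frac1{tp^7}.
$$

*Proof.* Let $\xi_{ij}(Z)=u_i^\top(M-I)Zv_j$. On the facets $u_i^\top Zv_j=\pm c$, we have $|\langle F,\vec n\rangle-c|=|\xi_{ij}|$. We first bound these functions under $\nu$, and then transfer the bound to $\partial K$.

For a diagonal sign matrix $\Theta$, the map $Z\mapsto\Theta Z$ preserves $\mu$ and sends $\bar M$ to $\Theta\bar M\Theta$. Hence $\mathbb E_\mu\bar M$ and $\mathbb E_\mu(\bar M-I)(\bar M-I)^\top$ are diagonal. Furthermore, $\mathbb E_\mu\bar M_{ii}=n/(n-i)+O(e^{-p/C})$, and each entry of $\bar M$ has variance $O(1/n)$. Therefore
$$
\mathbb E_\mu|(\bar M-I)^\top u_i|^2\lesssim r/n+1/p .
$$
By (F1), we also have $\mathbb E_\mu|Zv_j|^2\lesssim r/n$. Combining (F1), Lemma 1 and $\nu\le e^L\mu$, we find that the symmetric set
$$
G'=\{Z\in G:\ |(M-I)^\top u_i|\le C\eta\ \text{ and }\ |Zv_j|\le C\eta\ \text{ for all }i,j\}
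$$
has $\nu$-probability $1-O(p^{-20})$.

For $Z,Z'\in G'$,
$$
\xi_{ij}(Z)-\xi_{ij}(Z')=u_i^\top(M(Z)-I)(Z-Z')v_j+u_i^\top(M(Z)-M(Z'))Z'v_j .
$$
Thus the odd function $\xi_{ij}$ is $C\eta$-Lipschitz on $G'$. Extend it to the whole space with the same Lipschitz constant, and take the odd part of the extension. The result agrees with $\xi_{ij}$ on $G'$ and has mean zero under $\nu$. Applying (F1) to $\nu$, we see that
$$
G''=\big\{Z\in G':\ \max_{i,j}|\xi_{ij}|\le C\eta\sqrt{\log(p)/n}\big\}
$$
also has $\nu$-probability $1-O(p^{-20})$.

Call $Z\in\partial K$ *good* if $\lambda Z\in G''$ for some $\lambda\in[1-1/d,1]$. In that case $Z\in B_{\rho_1}$, and $|Z-\lambda Z|\lesssim\sqrt r\rho/d\lesssim\eta/\sqrt n$. Since $\xi_{ij}$ is $C$-Lipschitz on $B_{\rho_1}$, the integrand in the lemma vanishes at good points for a suitable $C$.

At the other points, the integrand is $O(\|Z\|)$. Apply (S2) with $g(Z)=\|Z\|\mathbb 1\{Z\notin G''\}$. By the Cauchy–Schwarz inequality and $\|Z\|^2\le V$, the integral is at most a constant multiple of
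$$
\frac dc\,(\mathbb E_\nu V)^{1/2}p^{-10}\lesssim\frac{d^{3/2}}{tp^{10}}\le\frac1{tp^7}.
$$
This proves the lemma. ∎

Substituting Lemmas 2 and 3 into (S4) proves Proposition 4. ∎

## S5 Proof of Theorem 1

If $L>n/C_0$, the bound is trivial, so assume otherwise. Let $\varphi_z$ be the bounded solution of
$$
\varphi_z'(w)-w\varphi_z(w)=\mathbb 1\{w\le z\}-\Phi(z).
$$
It satisfies $0<\varphi_z\le1$, $|\varphi_z'|\le1$ and $|w\varphi_z(w)|\le1$ (Chen et al., 2011, Lemma 2.3). By Proposition 4,
$$
\nu(W\le z)-\Phi(z)=\Big\{1+O\Big(\frac{\eta\sqrt{\log p}}t\Big)\Big\}\frac cb\int_{\partial K}\varphi_z(W)\,d\sigma+O(\mathcal E). \tag{S5}
$$
The case $c=1$ gives $\sup_z|\mu(W\le z)-\Phi(z)|\lesssim p^{-1/2}$.

Since $p_{\mathrm{LRT}}$ is a continuous, strictly decreasing function of $W$,
$$
\delta_{\mathcal R}=\sup_z|\mu(W\le z)-\nu(W\le z)|,\qquad\delta^+_{\mathcal R}=\sup_z\{\mu(W\le z)-\nu(W\le z)\}.
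$$
The first assertion now follows from (S5), Proposition 3, and the bounds $\eta\lesssim1$ and
$$
\mathcal E\lesssim\sqrt{(1+L)/p}+(1+L)/\sqrt d+1/(tp^7).
$$

For the second assertion, Proposition 1 gives $\mathbb E[e^L\mid\mathcal R\text{ is selected}]\le1/\mathbb P(\mathcal R\text{ is selected})$. The bound in the first assertion is concave and increasing in $L$. Averaging it over $\mathcal S$ and applying Jensen's inequality twice completes the proof. ∎

## S6 Proof of Theorem 2

Let $k$ be the number of blocks in the finest block diagonal decomposition of $\Sigma$. Null sets are unions of these blocks, so we may assume $k\ge2$.

For a null set $\mathcal R$, Proposition 1 gives $\mathbb P(\mathcal R\text{ is selected},\,L_{\mathcal R}>x)\le e^{-x}$. There are at most $2^k$ null sets, and at most $2(ep/r)^r$ sets with $r(\mathcal R)=r$. Hence, with probability at least $1-2/p$, every selected null set satisfies
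$$
L\le\min\{r\log(ep/r),\,k\}+2\log p. \tag{S6}
$$
By passing to subsequences, it suffices to treat four cases.

*Case 1: $t\ge\frac14\sqrt{\log p}$.* Theorem 1 and (S6) give
$$
\delta_{\mathcal R}\lesssim\sqrt{r/p}\,\log(ep/r)\log p+\log^2(p)/\sqrt p .
$$
This tends to zero uniformly over $r\le r_p=o(r_*)$, which proves (i).

If $r\le r_p=o(n)$, then (S6) gives $L=o(n)$ and $\eta\to0$ uniformly. Also $\mathcal E\to0$, because $(1+L)/d\lesssim\log(p)/p$ and
$$
\frac pn\cdot\frac{r+L}{\sqrt d}\lesssim\frac pn\Big(\frac rp\Big)^{1/4}+\frac{\log p}{\sqrt p}\le\Big(\frac rn\Big)^{1/4}+\frac{\log p}{\sqrt p}.
$$
The factor in braces in (S5) is eventually positive, and $\varphi_z>0$. Hence $\nu(W\le z)\ge\Phi(z)-o(1)$ uniformly, which proves (ii).

*Case 2: $t\ge1/\log p$ and $k\le p^{1/3}$.* Theorem 1 and (S6) give $\delta_{\mathcal R}\lesssim p^{-1/6}\log^{5/2}p$ for all selected null sets.

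In the two remaining cases, we show that with probability tending to one no null set is selected. Choose one variable from each block. Their centered and normalized columns $\omega_1,\dots,\omega_k$ are independent and uniform on the unit sphere of an $(n-1)$-dimensional space. It suffices to show that they induce a connected graph.

*Case 3: $t<1/\log p$.* A uniform vector fails to be adjacent to a given vector with probability at most $Ct$. Hence vertices $1$ and $j$ are non-adjacent and have no common neighbor with probability at most $(2Ct)^{k-1}$. The union bound $k(2Ct)^{k-1}$ tends to zero uniformly in $k\ge2$.

*Case 4: $t<\frac14\sqrt{\log p}$ and $k>p^{1/3}$.* After a sign change and a rotation, $\omega_1$ and $\omega_j$ equal $e_1\cos\vartheta\pm e_2\sin\vartheta$, with $0\le\vartheta\le\pi/4$. A vector $\omega$ is adjacent to both if
$$
\sqrt n\langle\omega,e_1\rangle\ge\tfrac12\sqrt{\log p}\qquad\text{and}\qquad\sqrt n|\langle\omega,e_2\rangle|\le1 .
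$$
This event has probability $p^{-1/8+o(1)}$. So the graph is disconnected with probability at most $k\exp\{-(k-2)p^{-1/4}\}\to0$. ∎

## S7 Proof of Theorem 3

Here $R_{ij}=\langle\omega_i,\omega_j\rangle$, where $\omega_1,\dots,\omega_p$ are independent and uniform on the unit sphere of $\mathbb R^{n-1}$. Let $\pi_c=a/p$ be the edge probability, let $f_c$ be the density of $|R_{12}|$ at $c$, and let $r_0=pe^{-a}=p^{1-o(1)}$.

Let $\mathbb P_*$ denote the conditional law given $|R_{12}|=c$. Under $\mathbb P_*$, vertices $1$ and $2$ are not adjacent, and $\omega'=(\omega_2,\dots,\omega_p)$ has its original law.

### S7.1 Edge probabilities

Call a family of unit vectors *regular* if all its pairwise inner products are at most $4\sqrt{\log(p)/n}$ in absolute value. The family $\omega_1,\dots,\omega_p$ is regular with probability at least $1-p^{-5}$.

Fix a regular family of $j\le1+\log p$ vectors with Gram matrix $\Xi$. Let $y$ be $\sqrt n$ times the vector of their inner products with an independent uniform vector $\omega$. Its density is
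$$
(1+O(j^2/n))\,(2\pi)^{-j/2}(\det\Xi)^{-1/2}\big(1-y^\top\Xi^{-1}y/n\big)_+^{(n-j-3)/2}.
$$
We have $\|\Xi-I\|\le4j\sqrt{\log(p)/n}$. On the cube $\max_i|y_i|\le\log^2p$, the density is therefore the standard Gaussian density multiplied by $1+O(p^{-2/5})$. The complement of the cube has probability $O(e^{-(\log p)^4/C})$, by concentration on the sphere. Taking $j=1$ and using Mills' ratio, we obtain
$$
t^2\sim2\log p,\qquad cf_c\sim2\pi_c\log p. \tag{S7}
$$

For $j\le\log p$, we have $\pi_c^j\ge e^{-\log^2p}$, so the complement of the cube is negligible. Thus $\omega$ is adjacent to all $j$ vectors with probability $\pi_c^j(1+O(p^{-1/3}))$. Apply the Bonferroni inequalities up to order $\lfloor\log p\rfloor$, and use $a=o(\log p)$. For every regular family $J$ of at most $p$ vectors, this gives
$$
\mathbb P(\omega\text{ has no neighbor in }J)=(1-\pi_c)^{\operatorname{card}(J)}+O(p^{-1/4}). \tag{S8}
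$$

The estimate (S8) also holds conditionally on $|\langle\omega,\omega_*\rangle|=c$, provided that $\omega_*\notin J$ and $J\cup\{\omega_*\}$ is regular. Indeed, the conditional density is a ratio of two densities of the above form. The tail bound follows from concentration on the subspheres $\langle\omega,\omega_*\rangle=\pm c$.

### S7.2 The giant component

We adapt the component count of Erdős and Rényi (1960). By (S8), one vertex is isolated with probability $(1+o(1))e^{-a}$. Conditioning on the other vertices, two given vertices are both isolated with probability at most $(1+o(1))e^{-2a}$. By Chebyshev's inequality, there are $(1+o_{\mathbb P}(1))r_0$ isolated vertices.

By the second moment method, $\omega$ has a neighbor in a given regular family of size $j$ with probability at least
$$
\frac{j\pi_c}{1+(1+o(1))j\pi_c},
$$
uniformly in $j$. Also, a given tree on $j$ vertices is present with probability exactly $\pi_c^{j-1}$. Hence the expected number of vertices in regular components of size $2\le j\le1/(10\pi_c)$ is at most
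$$
\sum_{j\ge2}j\binom pj j^{j-2}\pi_c^{j-1}e^{-3ja/4}\le\frac pa\sum_{j\ge2}\big(eae^{-3a/4}\big)^j=o(r_0).
$$

For $1/(10\pi_c)<j\le p/200$, the expected number of regular components of size $j$ is at most $\binom pj0.92^{p-j}\le e^{-p/25}$. For $p/200<j\le p/2$, we have $j\pi_c\to\infty$, and the expected number is at most $2^p\{o(1)\}^{p/2}$.

Thus $(1+o_{\mathbb P}(1))r_0$ vertices lie in components of size at most $p/2$. The other vertices form a single component $\hat{\mathcal R}$. This proves the first assertion. The same argument gives a giant component $\mathcal R'$ for the graph on $\{2,\dots,p\}$.

### S7.3 The effect of one variable

Let $\hat W$ be the standardized statistic for $\hat{\mathcal R}$. Let $W'$ be the one for $\mathcal R'$, computed from variables $2,\dots,p$. We set either to zero when it is undefined. When the smaller side has $(1+o(1))r_0$ variables, both normalizing constants are $(1+o(1))b_0$, where
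$$
b_0^2=\frac{2r_0p}{1-p/n}.
$$

Condition on $\omega'$, and add variable $1$ to a specified side of the partition defined by $\mathcal R'$. By the formula for Gram determinants, $V$ increases by
$$
\log\big(1+|P_1\omega_1|^2/|P_0\omega_1|^2\big).
$$
Here $P_0$ projects onto the orthogonal complement of $\operatorname{span}(\omega')$, and has rank $n-p$. The matrix $P_1$ projects onto the part of $\operatorname{span}(\omega')$ orthogonal to the specified side, and has rank $j\le p$.

Under either $\mathbb P$ or $\mathbb P_*$, concentration on the sphere gives
$$
|P_i\omega_1|=\sqrt{\operatorname{rank}(P_i)/(n-1)}+O\big(\sqrt{\log(p)/n}\big),\qquad i=0,1,
$$
with conditional probability at least $1-1/p$. The increase in $V$ is then $\log(1+j/(n-p))+O(\sqrt{p\log p}/n)$. The increase in the centering constant is, with independent chi-squared variables,
$$
\mathbb E\log(1+\chi_j^2/\chi^2_{n-p})=\log(1+j/(n-p))+O(1/n).
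$$
Since $\sqrt{p\log p}=o(b_0)$, the new standardized statistic is $(1+o(1))W'+o(1)$.

From now on, let $\varphi$ be a fixed translate of some $\varphi_z$. It is continuous and vanishes at infinity. Hence adding variable $1$ changes $\varphi(W')$ by $o(1)$, outside an event of conditional probability $1/p$.

Under $\mathbb P$, we have $\hat{\mathcal R}=\mathcal R'\cup\{1\}$ with probability tending to one, by (S8) and $r_0\pi_c=ae^{-a}\to0$. Therefore
$$
\mathbb E\varphi(\hat W)=\mathbb E\varphi(W')+o(1). \tag{S9}
$$

### S7.4 Evaluation of the boundary integral

Let $\mathcal F$ be the family of sets whose complement has size within $\epsilon_pr_0$ of $r_0$. We let $\epsilon_p\to0$ slowly enough that $\hat{\mathcal R},\mathcal R'\in\mathcal F$ with probability tending to one.

For $\mathcal R\in\mathcal F$, let $A_{\mathcal R}$ be the event that $\mathcal R$ induces a connected subgraph and $L_{\mathcal R}\le r\log(ep/r)+4\log p$. On this event, $L=o(n)$, $\eta\to0$ and $\mathcal E\to0$ uniformly, as in Case 1 of Section S6.

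Multiply the identity of Proposition 4 by $\mathbb 1_{A_{\mathcal R}}\mu(K)$, take expectations, and sum over $\mathcal F$. At most one member of $\mathcal F$ can be selected. Using (S6) and the boundedness of $\varphi'(w)-w\varphi(w)$, we obtain
$$
\begin{aligned}
&\mathbb E[\varphi'(\hat W)-\hat W\varphi(\hat W)]\\
&\qquad=(1+o(1))\frac c{b_0}\sum_{\mathcal R\in\mathcal F}\mathbb E\Big[\mathbb 1_{A_{\mathcal R}}\,\mu(K)\int_{\partial K}\varphi(W)\,d\sigma\Big]+o(1).
\end{aligned}\tag{S10}
$$
Since $c\,\sigma(\partial K)\le p^2$ and $\mu(K)=e^{-L}$, removing the condition on $L$ from $A_{\mathcal R}$ changes the right side by $O(1/p)$.

On the pair of facets $|u_i^\top Zv_j|=c$, the measure $\mu(K)\sigma$ equals $f_c$ times the conditional law of $Z$ given that equality, restricted to $K$. This is because $u_iv_j^\top$ has unit norm. By exchangeability, the sum in (S10), without the condition on $L$, therefore equals
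$$
p(p-1)f_c\,\mathbb E_*[\varphi(\hat W)\mathbb 1_D],\qquad D=\{\hat{\mathcal R}\in\mathcal F,\ 1\notin\hat{\mathcal R},\ 2\in\hat{\mathcal R}\}.
$$

The event $D$ occurs exactly when $\mathcal R'\in\mathcal F$, $2\in\mathcal R'$, and vertex $1$ has no neighbor in $\mathcal R'\setminus\{2\}$. The first two conditions depend only on $\omega'$ and hold with probability tending to one. Given a regular $\omega'$ satisfying them, the third has $\mathbb P_*$-probability $(1+o(1))e^{-a}$, by (S8).

On $D$, the statistic $\hat W$ is obtained by adding variable $1$ to the complement of $\mathcal R'$. Irregular configurations and the exceptional event of Section S7.3 have probability $O(1/p)=o(e^{-a})$. Hence
$$
\mathbb E_*[\varphi(\hat W)\mathbb 1_D]=e^{-a}\{\mathbb E\varphi(W')+o(1)\}.
$$
By (S7), $cf_cp^2e^{-a}/b_0\sim2ar_0\log(p)/b_0=\Delta_p$. Together with (S9) and (S10), this gives
$$
\mathbb E[\varphi'(\hat W)-\hat W\varphi(\hat W)]=\Delta_p\{\mathbb E\varphi(\hat W)+o(1)\}+o(1). \tag{S11}
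$$

### S7.5 The limiting distribution

If $\Delta<\infty$, take $\varphi(w)=\varphi_z(w+\Delta)$ in (S11). We obtain $\mathbb P(\hat W+\Delta\le z)\to\Phi(z)$ for every $z$.

If $\Delta=\infty$, the left side of (S11) is bounded, so $\mathbb E\varphi_0(\hat W)\to0$. Since $\varphi_0$ is positive and continuous, $|\hat W|\to\infty$ in probability. The sum in (S10) is nonnegative, so $\liminf\mathbb P(\hat W\le z)\ge\Phi(z)$ for every $z$. Hence $\hat W\to-\infty$ in probability.

In both cases, $p_{\mathrm{LRT}}=\Phi(-\hat W)+o_{\mathbb P}(1)$ by Section S5. This completes the proof. ∎

## S8 Proof of Proposition 2

Let $\ell=r+L+\log p$. We may assume that the right side of the claimed bound is below a small constant. Since $t\le\sqrt n$, this implies $L\le n/C_0$. It also implies that $\varepsilon=C\ell/(t\sqrt p)$ is at most $1/(C_0\log p)$.

Conditioning on an event changes any probability by at most the probability of that event's complement. Hence
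$$
|p_{\mathrm{sel}}-p_{\mathrm{LRT}}|\le\mathbb P_{\lambda'}(Z'\notin K).
$$

Each singular value is a $1$-Lipschitz function of $Z$. Under $\mu$, the column space of $\Gamma$ is a uniformly distributed $r$-dimensional subspace of $\mathbb R^q$. By (F1) and concentration on the sphere, when $Z\sim\mu$ the bounds
$$
\max_i|\lambda_i-\lambda_i'|\lesssim\sqrt{\ell/n},\qquad\max_j|\Gamma^\top v_j|\lesssim\sqrt{\ell/p}
$$
hold with probability at least $1-e^{-L}/p$. When $Z\sim\nu$, they therefore hold with probability at least $1-1/p$.

On this event, $|u_i^\top(Z'-Z)v_j|\le C\ell/\sqrt{np}=\varepsilon c$ for all $i,j$. Thus $Z'\notin K$ implies $Z\notin(1-\varepsilon)K$. By Proposition 3, the latter event has $\nu$-probability $O(\varepsilon\ell\log p)$, which gives the result. ∎
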